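\documentclass[11pt]{article}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}


\begin{document}

\title{Depth and number of nodes of decision trees\\ with proper hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the number of nodes in decision trees that use
attributes and hypotheses (analogs of membership and equivalence queries). We
consider infinite binary information systems that have finite independence
dimension and in which minimal inconsistent systems of equations have bounded
size. Moshkov proved that, over such a system, proper hypotheses solve each
problem with $n$ attributes in depth $O(\log n)$. We show that this result
cannot be strengthened to trees of polynomial size. We construct a system of
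this kind over which, in the worst case, a tree of depth at most $n^{1/8}$
that asks about at most $m$ attributes on each path has
$n^{\Omega(\log n/\log(2+m/\log n))}$ realizable nodes. The bound holds even
if the tree uses arbitrary hypotheses and may send any group of answers to the
same child. For $m\le n^{1/9}$, its exponent is optimal up to a constant
factor. The bound does not extend to acyclic decision graphs: over each system
of the considered kind, graphs using attributes and proper hypotheses achieve
depth $O(\log n)$ with polynomially many nodes.
\end{abstract}

\section{Introduction}

Decision trees are a common subject of test theory \cite{Chegis58} and exact
learning \cite{Angluin88}. Moshkov \cite{M1} studied trees that can ask about
attributes, which correspond to membership queries, and about hypotheses,
which correspond to equivalence queries. He divided infinite binary
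information systems into seven classes according to the minimum depth of such
trees. We ask whether the shallow trees given by this classification can also
be small.

An information system consists of a set of elements and a set of two-valued
attributes. A problem is to find the values of $n$ given attributes on an
unknown element. A hypothesis is a guess of all $n$ values, and it is proper
if some element has these values. The answer either confirms the guess or
names one attribute on which it is wrong. The main upper bound of \cite{M1}
concerns systems that have finite independence dimension and in which minimal
inconsistent systems of equations have bounded size. Over such a system, each
problem has only polynomially many solutions and is solved by proper
hypotheses in depth $O(\log n)$. However, a hypothesis has $n+1$ answers, so
this gives only the bound $n^{O(\log n)}$ on the number of nodes.

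Related bounds on the number of queries were obtained by Balc\'azar et al.\
\cite{Balcazar02}, Chase and Freitag \cite{Chase20}, and Hanneke et al.\
\cite{Hanneke21}. Bshouty et al.\ \cite{Bshouty96} studied how membership
queries reduce the number of equivalence queries. Learning with few stored
examples was considered by Floyd \cite{Floyd89}. Depth and number of nodes
were studied jointly in \cite{M3,Durdymyradov23} for trees that use only
attributes. For trees with hypotheses, Azad et al.\ \cite{Azad22} investigated
the number of realizable nodes experimentally. We know of no earlier
superpolynomial lower bound on this number for the systems described above.

A lower bound for ordinary trees might only reflect the fact that they keep a
separate subtree for each counterexample, however similar the counterexamples
are. We therefore allow a tree to send any group of answers to the same child,
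and call such trees merged. A merged tree may ignore any part of an answer,
but it never forgets what it has recorded. A decision graph may also forget.

Our main result is an example of a system of the considered kind over which
merged trees of depth $O(\log n)$ need $n^{\Omega(\log n)}$ nodes, and merged
trees with polynomially many nodes need depth $n^{\Omega(1)}$. More precisely,
we find the worst-case trade-off between the number of attribute queries (up
to $n^{1/9}$) and the number of nodes (for depth up to $n^{1/8}$), to within a
constant factor in the exponent. We then show that the inability to forget is
the cause. Over each system of the considered kind, decision graphs of depth
$O(\log n)$ need only polynomially many nodes if they use attributes and
proper hypotheses, and at most $n^{O((\log\log n)^4)}$ nodes if they use only
proper hypotheses.

In the example, each attribute is a test in a tree of words whose result is
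reversed on one line of a plane over a finite field. A decision tree that does
not record the line learns very little, because many lines cover almost the
whole plane. A decision tree that records the line multiplies its size by
$n^{\Omega(1)}$. Braverman et al.\ \cite{Braverman21} used finite planes in a
related way, to show that classes of bounded VC dimension need not have small
families of containers.

Sections \ref{S2} and \ref{S3} contain basic notions and the previous results
that we use. The main results are stated in Section \ref{S4}. The lower bounds
are proved in Section \ref{S5} and the upper bounds in Section \ref{S6}.
Section \ref{S7} gives conclusions.

\section{Basic Notions \label{S2}}

We follow the notation of \cite{M1}. We write $\log$ for $\log_2$ and
$\mathbb{N}$ for $\{1,2,\ldots\}$.

An \emph{infinite binary information system} is a pair $U=(A,F)$, where $A$ is
an infinite set and $F$ is an infinite set of functions from $A$ to $\{0,1\}$
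called \emph{attributes}. An \emph{equation} has the form $f(x)=\delta$ with
$f\in F$ and $\delta\in\{0,1\}$. A finite system of equations is
\emph{consistent} if it has a solution in $A$.

A \emph{problem} of \emph{dimension} $n$ over $U$ is a tuple
$z=(f_1,\ldots,f_n)$ of attributes. Given $a\in A$, we must find
$z(a)=(f_1(a),\ldots,f_n(a))$. Let $\Delta_U(z)=\{z(a):a\in A\}$. A query
about the attribute $f_i$ has the answers $\{f_i(x)=0\}$ and $\{f_i(x)=1\}$. A
\emph{hypothesis} is a system
$H=\{f_1(x)=\delta_1,\ldots,f_n(x)=\delta_n\}$. It is \emph{proper} if it is
consistent. A query about $H$ has $n+1$ answers: $H$ itself and the
\emph{counterexamples} $\{f_i(x)=\lnot\delta_i\}$, $i=1,\ldots,n$.

A \emph{decision graph} over $z$ is a finite directed acyclic graph, possibly
with parallel edges, in which all nodes are reachable from a root. Each
terminal node is labeled with a tuple from $\{0,1\}^n$. Each other node is
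labeled with a query, and for each answer to this query exactly one edge
labeled with this answer leaves the node. A decision graph is called
\begin{itemize}
\item a \emph{decision tree} if exactly one edge enters each node other than
the root;
\item a \emph{merged tree} if, for each node, all edges that enter it leave
the same node.
\end{itemize}
Each decision tree is a merged tree. In a merged tree, different children of a
node have disjoint sets of descendants.

An element \emph{satisfies} a path if it is a solution of all systems on the
edges of the path. For a node $t$, let $A(t)$ be the set of elements that
satisfy at least one path from the root to $t$. The node is \emph{realizable}
if $A(t)\ne\emptyset$. A graph $\Gamma$ \emph{solves} $z$ if each terminal node
$t$ is labeled with $z(a)$ for all $a\in A(t)$. A \emph{complete path} leads
from the root to a terminal node. The \emph{depth} $h(\Gamma)$ is the maximum
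length of a complete path. We denote by $L(\Gamma)$ the number of realizable
nodes.

Attributes $f_1,\ldots,f_d$ are \emph{independent} if they take all $2^d$
tuples of values on $A$. The \emph{independence dimension} $I(U)$ is the
supremum of such $d$. The system $U$ is \emph{$r$-i-reduced} if each
inconsistent system of equations has an inconsistent subsystem with at most
$r$ equations. A \emph{$d$-complete tree} is a full binary tree of attribute
queries in which each complete path has length $d$ and is satisfied by some
element. We use three sets of infinite binary information systems:
\begin{itemize}
\item $\mathcal{D}$ consists of the systems with $I(U)<\infty$;
\item $\mathcal{I}$ consists of the systems that are $r$-i-reduced for some
$r$;
\item $\mathcal{C}$ consists of the systems that have $d$-complete trees only
for bounded $d$.
\end{itemize}
The last definition is equivalent to the inductive one in \cite{M1}; see
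\cite[Section 4]{M2}. In the language of learning theory, these conditions
mean that the VC dimension, the dual Helly number, and the Littlestone
dimension, respectively, are finite.

Constants in asymptotic notation may depend on the information system, but not
on $n$ or $m$.

\section{Previous Results \label{S3}}

The following theorem is a part of \cite[Theorem 4]{M1}. The explicit bound is
obtained in its proof.

\begin{theorem}
\label{T1} {\rm\cite{M1}} Let $U\in\mathcal{D}$ be $r$-i-reduced, $r\ge2$.
Then each problem of dimension at most $n$ over $U$ is solved by a decision
tree that uses only proper hypotheses and has depth at most $rI(U)\ln(4n)$. If
also $U\in\mathcal{C}$, then the depth can be made $O(1)$.
\end{theorem}

We need three more known statements. The first is a form of the Sauer--Shelah
lemma.

\begin{lemma}
\label{Lsauer} {\rm\cite[Section 5]{M1}} If $U\in\mathcal{D}$ and $z$ is a
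problem of dimension $n$ over $U$, then $|\Delta_U(z)|\le(4n)^{I(U)}$.
\end{lemma}

The second is due to Shelah. A proof in the language of learning theory is
given in \cite{Alon19}.

\begin{lemma}
\label{Lthr} {\rm\cite{Alon19}} If $U=(A,F)\notin\mathcal{C}$, then, for each
$k\in\mathbb{N}$, there exist $f_1,\ldots,f_k\in F$ and $a_1,\ldots,a_k\in A$
such that $f_i(a_j)=1$ if and only if $i\le j$.
\end{lemma}

A family of sets \emph{shatters} a set $Y$ if each subset of $Y$ is the
intersection of $Y$ with a member of the family.

\begin{lemma}
\label{Lpack} {\rm\cite{Haussler95}} Let $X$ be a nonempty finite set,
$d\in\mathbb{N}$, and $0<\varepsilon\le1/2$. Let a family of subsets of $X$
shatter no set with more than $d$ elements, and let the symmetric difference
of any two of its members have at least $\varepsilon|X|$ elements. Then the
family has at most $e(d+1)(2e/\varepsilon)^d\le\varepsilon^{-6d}$ members.
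\end{lemma}

\section{Main Results \label{S4}}

For $n\ge2$ and $m\ge0$, denote
\[
\lambda(n,m)=\frac{\log n}{\log(2+m/\log n)}.
\]
The following theorem is the main result of the paper.

\begin{theorem}
\label{T2} There exists a $14$-i-reduced infinite binary information system
$U_*$ with $I(U_*)\le8$ that has the following property. For each sufficiently
large $n$, there is a problem $z_n$ over $U_*$ with at most $n$ pairwise
different attributes such that, for any $m\ge0$,
\[
L(\Gamma)\ge n^{\lambda(n,m)/1600}
\]
for each merged tree $\Gamma$ that solves $z_n$, has depth at most $n^{1/8}$,
and has at most $m$ attribute queries on each complete path. The hypotheses
used by $\Gamma$ need not be proper.
\end{theorem}

Some restriction on the depth is necessary here. Asking about all possible
solutions in turn and ignoring the counterexamples gives a merged tree with
fewer than $2|\Delta_U(z)|$ nodes.

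For ordinary decision trees that use only hypotheses, neither a special system
nor a restriction on the depth is needed.

\begin{theorem}
\label{T3} Let $U$ be an infinite binary information system and
$U\notin\mathcal{C}$. For each $n\in\mathbb{N}$, there is a problem over $U$
with at most $n$ pairwise different attributes such that each decision tree
that solves it and uses only hypotheses has at least
$2^{\lfloor(\log n)/2\rfloor^2}$ realizable nodes.
\end{theorem}

Together with Theorem \ref{T1}, this gives a dichotomy for
$U\in\mathcal{D}\cap\mathcal{I}$ and decision trees that use only proper
hypotheses. In the worst case, the minimum number of realizable nodes is
$n^{O(1)}$ if $U\in\mathcal{C}$, and $n^{\Theta(\log n)}$ otherwise. Theorem
\ref{T3} does not extend to merged trees. For threshold attributes on
$\mathbb{N}$, one can ask about the median solution and record only on which
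side of it the answer lies, which takes $O(n)$ nodes.

The next theorem shows that, for $m\le n^{1/9}$, the exponent in Theorem
\ref{T2} is optimal up to a constant factor.

\begin{theorem}
\label{T4} Let $U\in\mathcal{D}\cap\mathcal{I}$, $n\ge2$, and $m\ge0$. Each
problem of dimension at most $n$ over $U$ is solved by a decision tree $\Gamma$
in which all hypotheses are proper, each complete path has at most $m$
attribute queries and $O(\log n)$ hypotheses, and
$L(\Gamma)\le n^{O(1+\lambda(n,m))}$.
\end{theorem}

Decision graphs can be much smaller. For $r\ge4$, the graph in item (a) below
satisfies the same bound on the depth as the tree in Theorem \ref{T1}.

\begin{theorem}
\label{T5} Let $U\in\mathcal{D}$ be $r$-i-reduced, and let $z$ be a problem of
dimension $n$ over $U$. Then the following statements hold:

(a) The problem $z$ is solved by a decision graph that uses attributes and
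proper hypotheses, has depth at most $\max(r,4)\,I(U)\ln(4n)$, and has
$n^{O(1)}$ nodes.

(b) For sufficiently large $n$, the problem $z$ is solved by a decision graph
that uses only proper hypotheses, has depth at most $4rI(U)\log(4n)+1$, and
has $n^{O((\log\log n)^4)}$ nodes.
\end{theorem}

Table \ref{tab1} summarizes Theorems \ref{T2}, \ref{T4}, and \ref{T5}. All
hypotheses in it are proper, and $c>1$ and $\varepsilon>0$ are constants. The
upper bounds hold for each $U\in\mathcal{D}\cap\mathcal{I}$, and the lower
bounds hold for $U_*$.

\begin{table}[h]
\caption{Worst-case number of realizable nodes for systems from
$\mathcal{D}\cap\mathcal{I}$}
\label{tab1}
\centering\small
\begin{tabular}{|ll|ll|}
\hline
Queries & Depth & Trees, merged trees & Graphs \\ \hline
hypotheses & $O(\log n)$ & $n^{\Theta(\log n)}$ & $n^{O((\log\log n)^4)}$ \\
attributes, hypotheses & $O(\log n)$ & $n^{\Theta(\log n)}$ & $n^{O(1)}$ \\
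attributes, hypotheses & $O(\log^c n)$ & $n^{\Theta(\log n/\log\log n)}$ & $n^{O(1)}$ \\
attributes, hypotheses & $O(n^{\varepsilon})$ & $n^{O(1)}$ & $n^{O(1)}$ \\ \hline
\end{tabular}
\end{table}

\section{Proofs of Theorems \protect\ref{T2} and \protect\ref{T3} \label{S5}}

We first define the system $U_*$. Let $K$ be the algebraic closure of the field
with two elements. For each power $q$ of two, $K$ contains the field
$\mathbb{F}_q$. By a \emph{line} we mean a set
$\{(\tau,\alpha\tau+\beta):\tau\in K\}$, where $\alpha,\beta\in K$. It is a
\emph{$q$-line} if $\alpha,\beta\in\mathbb{F}_q$. There are $q^2$ different
$q$-lines, and each point of $\mathbb{F}_q^2$ lies on exactly $q$ of them. Any
line contains at most $q$ points of $\mathbb{F}_q^2$. Two different lines have
at most one common point.

Let $W$ be the set of finite words over the alphabet $\mathbb{N}$, including
the empty word. We write $|w|$ for the length of $w$, and $v\preceq w$ if $v$
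is a prefix of $w$ (possibly $v=w$). Let $g_v(w)=1$ if $v\preceq w$, and
$g_v(w)=0$ otherwise. Let $\chi_\ell$ be the characteristic function of a line
$\ell$. The set of elements of $U_*$ is $W\times K^2$. Its attributes are the
functions
\[
f_{v,\ell}(w,p)=g_v(w)\oplus\chi_\ell(p),
\]
where $v$ is a nonempty word, $\ell$ is a line, and $\oplus$ is addition
modulo $2$. Different pairs $(v,\ell)$ give different attributes.

\begin{lemma}
\label{Ldim} $I(U_*)\le8$.
\end{lemma}

\begin{proof}
Consider nine attributes $f_{v_i,\ell_i}$. The values $g_{v_i}(w)$ are
determined by the longest of the words $v_i$ that is a prefix of $w$, or by
the absence of such a word. So they form at most $10$ tuples. A point lies on
none of the lines, on exactly one of the distinct lines, or at the
intersection of two distinct lines. So the values $\chi_{\ell_i}(p)$ form at
most $1+9+36=46$ tuples. Since $460<2^9$, the attributes are not independent.
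\end{proof}

\begin{lemma}
\label{Lhelly} The system $U_*$ is $14$-i-reduced.
\end{lemma}

\begin{proof}
Let $S$ be an inconsistent system of equations. For a fixed point $p$, each
equation of $S$ either requires or forbids a nonempty prefix of $w$. Suppose
that the required prefixes are pairwise comparable and that no forbidden word
is a prefix of a required one. Then the longest required prefix (or the empty
word, if none is required) gives a solution, which is impossible. Hence $S$
has a subsystem $S_p$ with two equations that has no solution of the form
$(w,p)$. The same subsystem has no solution $(w,p')$ if $p'$ and $p$ lie on
the same lines among those occurring in $S_p$.

Since $K$ is infinite, some point $p_0$ lies on no line occurring in $S$. The
subsystem $S_{p_0}$ excludes all points outside at most two lines. On each of
these lines $\ell$, choose a point $p_\ell$ that lies on no other line
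occurring in $S$. The subsystem $S_{p_\ell}$ excludes all points of $\ell$
except at most two. At most four points $p$ remain, and each of them is
excluded by its own subsystem $S_p$. The union of these at most seven
subsystems is inconsistent and has at most $14$ equations.
\end{proof}

\begin{lemma}
\label{Lcover} Any $g\ge1$ different $q$-lines cover all but at most $q^3/g$
points of $\mathbb{F}_q^2$.
\end{lemma}

\begin{proof}
Let $X$ be the number of these lines that contain a uniformly random point of
$\mathbb{F}_q^2$. Then $\mathbb{E}X=g/q$ and
$\mathbb{E}[X(X-1)]\le g(g-1)/q^2$. So the variance of $X$ is at most $g/q$.
By Chebyshev's inequality, $\Pr(X=0)\le q/g$.
\end{proof}

For $b\in\mathbb{N}$, denote $E_b=\{1,\ldots,b\}$. The next lemma is the main
step of the proof.

\begin{lemma}
\label{Lmain} Let $b\ge2$ and $k\ge1$ be integers, $Q\ge4$ be a power of two,
and $q=Q^2$. Let a problem $z$ over $U_*$ contain all attributes $f_{v,\ell}$
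such that $v$ is a word over $E_b$, $1\le|v|\le k$, and $\ell$ is a $q$-line.
Let $\Gamma$ be a merged tree that solves $z$, has depth less than $Q$, and has
at most $m$ attribute queries on each complete path. Then
\[
L(\Gamma)\ge(Q/2)^{k-m/(b-1)}.
\]
\end{lemma}

\begin{proof}
A \emph{position} is a tuple $(t,u,B,P)$, where $t$ is a node of $\Gamma$, $u$
is a word over $E_b$ with $|u|\le k$, $B\subseteq E_b$, $|B|\ge2$, and
$P\subseteq\mathbb{F}_q^2$, such that:
\begin{itemize}
\item[(i)] $(w,p)\in A(t)$ whenever $p\in P$ and $uj\preceq w$ for some
$j\in B$;
\item[(ii)] $|P|\ge Q^4-dQ^3$, where $d$ is the distance from the root to $t$.
\end{itemize}
Since $d<Q$, the set $P$ is nonempty and the node $t$ is realizable. The
initial position consists of the root, the empty word, $E_b$, and
$\mathbb{F}_q^2$. A position is \emph{final} if $|u|=k$.

Consider a position that is not final. Choose different $j,j'\in B$ and a
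point $p\in P$. The elements $(uj,p)$ and $(uj',p)$ belong to $A(t)$, and they
are distinguished by the attribute $f_{uj,\ell}$ of $z$ for any $q$-line
$\ell$. So $t$ is not terminal. We define \emph{moves} from this position to
positions at children of $t$. There are three cases.

\emph{Case 1: $t$ is labeled with an attribute $f_{v,\ell}$.} If
$uj\preceq v$ for some $j\in B$, set $B'=B\setminus\{j\}$. Otherwise, set
$B'=B$. Let $i\in B'$ and $ui\preceq w$. Since $ui$ is not a prefix of $v$, we
have $v\preceq w$ if and only if $v\preceq u$. Hence $f_{v,\ell}$ takes the
same value on all elements $(w,p)$ with such a word $w$ and
$p\in P\setminus\ell$. Let the edge corresponding to this value enter the node
$t'$. There is one move. It leads to $(t',u,B',P\setminus\ell)$ if
$|B'|\ge2$, and to $(t',ui,E_b,P\setminus\ell)$ if $B'=\{i\}$. Conditions (i)
and (ii) hold, since at most $q\le Q^3$ points are removed from $P$.

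Now let $t$ be labeled with a hypothesis. Choose different $j,j'\in B$ and set
$v=uj$. For each of the $Q^4$ different $q$-lines $\ell$, the hypothesis has a
counterexample about the attribute $f_{v,\ell}$. So, for some
$\delta\in\{0,1\}$, there are at least $Q^4/2$ such lines $\ell$ for which an
edge labeled with $\{f_{v,\ell}(x)=\delta\}$ leaves $t$. Fix one such edge for
each of these lines.

\emph{Case 2: at least $Q^3$ of these edges enter the same node $t'$.} Let
$\Lambda$ be the set of the corresponding lines, and let $P'$ be the set of
points of $P$ covered by $\Lambda$. By Lemma \ref{Lcover},
$|P\setminus P'|\le q^3/Q^3=Q^3$. Since $|\Lambda|>q$, each point $p\in P'$
lies on one line from $\Lambda$ and does not lie on another. Thus, for any
word $w$, one of these two lines $\ell$ gives $f_{v,\ell}(w,p)=\delta$. So
$(w,p)\in A(t)$ implies $(w,p)\in A(t')$. There is one move, which leads to
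$(t',u,B,P')$.

\emph{Case 3: fewer than $Q^3$ of these edges enter each node.} Then they
enter at least $Q/2$ different nodes. Set $u'=uj$ if $\delta=1$, and $u'=uj'$
if $\delta=0$. For each of these nodes $t'$, choose a line $\ell$ whose edge
enters $t'$. If $u'\preceq w$ and $p\notin\ell$, then
$f_{v,\ell}(w,p)=\delta$. So $(t',u',E_b,P\setminus\ell)$ is a position, and
we allow a move to it. This gives at least $Q/2$ moves, which lead to pairwise
different children of $t$.

Consider a maximal sequence of moves from the initial position. It follows a
path in $\Gamma$ and ends in a final position, so the length of $u$ increases
$k$ times. Each time it increases, the set $B$ is reset to $E_b$. Therefore
each increase in Case 1 takes at least $b-1$ attribute queries since the
previous increase (or since the start), and there are at most $m/(b-1)$ such
increases. All other increases occur in Case 3. So each maximal sequence has
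at least $k-m/(b-1)$ moves of Case 3, and there are at least
$(Q/2)^{k-m/(b-1)}$ maximal sequences.

Two different maximal sequences first differ by going to different children of
the same node. Since $\Gamma$ is a merged tree, they end at different nodes.
All these nodes are realizable.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{T2}]
The bounds on the parameters of $U_*$ are given by Lemmas \ref{Ldim} and
\ref{Lhelly}. Let $n$ be sufficiently large. Let $Q$ be the power of two with
$n^{1/8}<Q\le2n^{1/8}$, and let $q=Q^2$. Denote by $V$ the set of nonempty
words $v$ such that, for some integer $b\ge2$, the word $v$ is over $E_b$ and
$b^{|v|}\le n^{1/4}$. These words have length at most $(\log n)/4$, and there
are at most $n^{1/4}$ of them of each length. Let $z_n$ consist of the
attributes $f_{v,\ell}$, where $v\in V$ and $\ell$ is a $q$-line. Its dimension
is $Q^4|V|\le4n^{3/4}\log n\le n$.

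Let $\Gamma$ and $m$ be as in the theorem. We can assume that $m\le n^{1/8}$,
since the depth is at most $n^{1/8}$ and $\lambda(n,m)$ decreases with $m$. Set
\[
y=2+\frac{m}{\log n},\qquad b=\lceil512\,y^{3/2}\rceil,\qquad
k=\left\lfloor\frac{\log n}{4\log b}\right\rfloor .
\]
We have $b=O(n^{3/16})$, so $b\le n^{1/4}$. Hence $k\ge1$ and
$k\ge\log n/(8\log b)$. Since $b^k\le n^{1/4}$, the problem $z_n$ satisfies the
condition of Lemma \ref{Lmain}.

From $b-1\ge b/2$ and $\log b\le2b^{1/3}$ we obtain
$(b-1)/\log b\ge b^{2/3}/4\ge16y$. Therefore
\[
\frac{m}{b-1}\le\frac{y\log n}{16y\log b}\le\frac k2 .
\]
Since $y\ge2$, we also have $\log b\le\log(513\,y^{3/2})\le11\log y$. Thus
\[
k-\frac{m}{b-1}\ge\frac{\log n}{16\log b}\ge\frac{\lambda(n,m)}{176}.
\]
Finally, $Q/2\ge n^{1/9}$. By Lemma \ref{Lmain},
$L(\Gamma)\ge n^{\lambda(n,m)/1584}$.
\end{proof}

\begin{proof}[Proof of Theorem \protect\ref{T3}]
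Set $k=\lfloor(\log n)/2\rfloor$. Choose attributes $f_1,\ldots,f_{4^k}$ and
elements $a_1,\ldots,a_{4^k}$ by Lemma \ref{Lthr}. Let a decision tree that
uses only hypotheses solve the problem $(f_1,\ldots,f_{4^k})$. We prove by
induction on $j$ that if $A(t)$ contains $4^j$ consecutive elements
$a_{i+1},\ldots,a_{i+4^j}$, then the subtree with the root $t$ has at least
$2^{j^2}$ realizable nodes.

The case $j=0$ is clear. Let $j\ge1$. The considered elements have different
tuples of values, so $t$ is labeled with a hypothesis. For each integer $s$
with $4^{j-1}\le s\le3\cdot4^{j-1}$, the attribute $f_{i+s+1}$ equals $0$ on
the first $s$ of these elements and $1$ on the others. So the counterexample
about this attribute is satisfied by at least $4^{j-1}$ consecutive elements
from $A(t)$. There are more than $2^{2j-1}$ such counterexamples, and their
edges enter different nodes. By the inductive hypothesis, the subtree has at
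least $2^{2j-1}\cdot2^{(j-1)^2}=2^{j^2}$ realizable nodes. It remains to take
the root as $t$ and $j=k$.
\end{proof}

\section{Proofs of Theorems \protect\ref{T4} and \protect\ref{T5} \label{S6}}

In this section, $U\in\mathcal{D}$ is $r$-i-reduced, $z=(f_1,\ldots,f_n)$ is a
problem over $U$, $I=I(U)$, and $N=|\Delta_U(z)|$. By Lemma \ref{Lsauer},
$N\le(4n)^I$. Since $U$ has a nonconstant attribute, $I\ge1$. We begin with a
weighted form of the argument used in \cite{Balcazar02,M1}.

\begin{lemma}
\label{Lproper} Let the tuples from $\Delta_U(z)$ have nonnegative weights with
sum $\Phi>0$. Call an equation $f_i(x)=\delta$ \emph{safe} if the tuples that
violate it have total weight less than $\Phi/r$. Then some proper hypothesis
contains all safe equations. No counterexample to this hypothesis is safe.
\end{lemma}

\begin{proof}
The tuples that violate at least one of any $r$ safe equations have total
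weight less than $\Phi$. So any $r$ safe equations have a common solution.
Since $U$ is $r$-i-reduced, all safe equations have a common solution $a$. The
hypothesis given by $z(a)$ has the required properties.
\end{proof}

Let $\Delta\subseteq\Delta_U(z)$, $|\Delta|\ge2$, and $b\ge\max(r,4)$. For each
$i$, choose a most frequent value $\delta_i$ of the $i$th digit in the tuples
from $\Delta$. Denote by $M_i$ the set of tuples from $\Delta$ whose $i$th
digit is $\lnot\delta_i$. We call $f_i$ \emph{balanced} if
$|M_i|\ge|\Delta|/b$. A balanced attribute divides $\Delta$ into two nonempty
parts, each with at most $(1-1/b)|\Delta|$ tuples. If there is no balanced
attribute, then the \emph{majority hypothesis}
$\{f_1(x)=\delta_1,\ldots,f_n(x)=\delta_n\}$ is proper. This follows from Lemma
\ref{Lproper} with weight $1$ on $\Delta$ and weight $0$ elsewhere.

The next proof uses the halving rule of Bshouty et al.\ \cite{Bshouty96}.

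\begin{proof}[Proof of Theorem \protect\ref{T4}]
By repeating attributes, we can assume that the dimension is exactly $n$. Set
$b=m/(I\ln(4n))$. If $b<\max(r,4)$, then $m=O(\log n)$ and
$\lambda(n,m)=\Omega(\log n)$. In this case, the tree from Theorem \ref{T1} is
suitable, since it has $n^{O(\log n)}$ nodes.

Let $b\ge\max(r,4)$. At a node, let $\Delta$ be the set of tuples from
$\Delta_U(z)$ that agree with the answers received. If $|\Delta|\le1$, the node
is terminal. Otherwise, we ask about a balanced attribute if there is one, and
about the majority hypothesis if there is none.

An attribute query multiplies $|\Delta|$ by at most $1-1/b$, and a
counterexample multiplies it by less than $1/b$. So each complete path has at
most $b\ln N\le m$ attribute queries and at most
$k=1+\lfloor\log N/\log b\rfloor=O(\log n)$ hypotheses. No attribute is asked
twice on a path, so the depth is at most $n+k$. A realizable node $t$ is
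determined by the tuple $z(a)$ of one element $a\in A(t)$, the distance from
the root to $t$, and the answers to the hypotheses on the path to $t$. Hence
\[
L(\Gamma)\le N(n+k+1)(n+1)^k .
\]
Since $b\ge4$ and $m/\log n=O(b)$, we have $\log(2+m/\log n)=O(\log b)$. Thus
$k=O(1+\lambda(n,m))$.
\end{proof}

For item (a) of Theorem \ref{T5}, we replace a counterexample by a chain of
increasingly precise approximations, as in the chaining method for empirical
processes. Attribute queries find an approximation that is correct for the
unknown element, and the counterexample is then forgotten.

\begin{proof}[Proof of Theorem \protect\ref{T5}(a)]
Set $b=\max(r,4)$, $d=2^{I+1}$, $s=48d+2$, and $C=nN+2$. By induction on
$|\Delta|$, we construct for each nonempty $\Delta\subseteq\Delta_U(z)$ a graph
$G(\Delta)$ with depth at most $b\ln|\Delta|$ and at most $C|\Delta|^s$ nodes.
It will be correct for all $a$ with $z(a)\in\Delta$: each complete path
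satisfied by such an element ends with the label $z(a)$. The graph
$G(\Delta_U(z))$ then proves the statement.

If $|\Delta|=1$, one terminal node is enough. Let $|\Delta|\ge2$. If there is a
balanced attribute, we ask about it and continue with the graphs for the two
parts $\Delta'$ and $\Delta''$. The depth is at most
$1+b\ln((1-1/b)|\Delta|)\le b\ln|\Delta|$. The number of nodes is at most
$1+C|\Delta'|^s+C|\Delta''|^s\le C|\Delta|^s$.

Let there be no balanced attribute. The family $\{M_1,\ldots,M_n\}$ shatters no
set of $d$ tuples. Indeed, otherwise we could index these tuples by
$\{0,1\}^{I+1}$ and, for each coordinate, choose a set $M_i$ that contains
exactly those of them whose index has $1$ in this coordinate. The
corresponding $I+1$ attributes would be independent.

Set $\varepsilon_j=4^{-2^j}$ for $j\ge0$, and let $J$ be the least $j\ge1$ with
$\varepsilon_j|\Delta|\le1$. Clearly $J\le N$. For $j=1,\ldots,J$, choose a
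maximal subfamily $\mathcal{N}_j$ of $\{M_1,\ldots,M_n\}$ in which all pairwise
symmetric differences have at least $\varepsilon_j|\Delta|$ elements. Set
$\mathcal{N}_0=\{\emptyset\}$. By Lemma \ref{Lpack},
$|\mathcal{N}_j|\le\varepsilon_j^{-6d}$. For each $i$ and $j=0,\ldots,J$, fix a
set $M_i^j\in\mathcal{N}_j$ such that
\[
|M_i\mathbin{\triangle}M_i^j|<\varepsilon_j|\Delta|.
\]
For $j\ge1$, it exists by maximality. For $j=0$, the inequality holds because
$|M_i|<|\Delta|/4$. Note that $M_i^J=M_i$. For $j\ge1$, the set
$D_i^j=M_i^j\setminus M_i^{j-1}$ satisfies
\begin{equation}
|D_i^j|\le2\varepsilon_{j-1}|\Delta|\le2^{-2^{j-1}}|\Delta|. \label{E1}
\end{equation}
For fixed $j$, the number of different sets $D_i^j$ is at most
\begin{equation}
|\mathcal{N}_j||\mathcal{N}_{j-1}|\le\varepsilon_j^{-12d}=2^{48d\cdot2^{j-1}}.
\label{E2}
\end{equation}

The root of $G(\Delta)$ is labeled with the majority hypothesis. The edge that
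confirms it enters a terminal node $t_0$ labeled with
$(\delta_1,\ldots,\delta_n)$. The $i$th counterexample shows that
$z(a)\in M_i$. Its edge enters a chain of $J$ attribute queries. The $j$th of
them tests whether $z(a)\in M_i^j$. This takes one query, since $M_i^j$ is one
of the sets $M_1,\ldots,M_n$. Because $M_i^J=M_i$, some test succeeds. If the
first success is at the $j$th test, then $z(a)\in D_i^j$, and we go to the root
of $G(D_i^j)$. For each $j$, we use only one copy of this graph for all $i$
that give the same set $D_i^j$. The edges for failure of the last test and for
empty sets $D_i^j$ enter $t_0$. They are never followed by an element with
$z(a)\in\Delta$. So the graph is correct.

Outside the graphs $G(D_i^j)$ there are at most $nJ+2\le C$ nodes. By
(\ref{E1}) and (\ref{E2}), the total number of nodes is at most
\[
C+C|\Delta|^s\sum_{j\ge1}2^{(48d-s)2^{j-1}}\le C+\frac{C|\Delta|^s}{3}\le
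C|\Delta|^s .
\]
Since $j+1\le2^{j-1}b\ln2$, a complete path that enters $G(D_i^j)$ after the
$j$th test has length at most
\[
j+1+b\ln\bigl(2^{-2^{j-1}}|\Delta|\bigr)\le b\ln|\Delta| .
\]
A path that ends at $t_0$ has length at most $J+1$. This is also at most
$b\ln|\Delta|$, because $|\Delta|\ge2$ if $J=1$, and $|\Delta|>2^{2^J}$ if
$J\ge2$.
\end{proof}

For item (b), we combine the weighted majority algorithm
\cite{Littlestone94} with the merge-and-reduce method for data streams (see,
for example, \cite{Bagchi07}).

\begin{proof}[Proof of Theorem \protect\ref{T5}(b)]
Set
\[
T=\lfloor4rI\log(4n)\rfloor+1,\quad l=\lceil\log T\rceil,\quad s=l^3,\quad
\theta=\sqrt{2s(I\ln(8s)+1)} .
\]
For sufficiently large $n$, we have $\theta/s\le1/(2rl)$.

We describe an algorithm that stores some of the counterexamples, each with a
multiplicity. The \emph{penalty} of a tuple from $\Delta_U(z)$ is the sum of
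the multiplicities of the stored equations that it violates. A tuple with
penalty $\pi$ has weight $2^{-\pi}$. Let $\Phi$ be the total weight. Initially
$\Phi=N$.

At each step, the algorithm asks about the proper hypothesis from Lemma
\ref{Lproper}. If the hypothesis is confirmed, the algorithm stops. Otherwise,
it stores the counterexample with multiplicity $1$. This multiplies $\Phi$ by
at most $1-1/(2r)$, and so decreases $\log\Phi$ by at least $1/(2r)$.

Every $s$ new counterexamples form a \emph{block} of multiplicity $1$. Whenever
there are two blocks $(e_1,\ldots,e_s)$ and $(e_1',\ldots,e_s')$ of the same
multiplicity $2^j$, they are replaced by one block of multiplicity $2^{j+1}$
that contains one equation from each pair $e_i,e_i'$. We claim that this can be
done so that no penalty decreases by more than $2^j\theta$. Make the $s$
choices uniformly and independently. The change in the penalty of a fixed tuple
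is $2^j$ times a sum of $s$ independent random variables with mean zero and
values in $[-1,1]$. By Hoeffding's inequality, this sum is less than $-\theta$
with probability at most $\exp(-\theta^2/(2s))<(8s)^{-I}$. By Lemma
\ref{Lsauer}, the tuples give at most $(8s)^I$ different patterns on the $2s$
equations. So a suitable choice exists. It increases $\log\Phi$ by at most
$2^j\theta$. All choices of hypotheses and blocks are made by fixed rules that
depend only on the stored equations and their multiplicities.

During $T$ steps, blocks of multiplicity $2^j$ are replaced at most
$T/(2^{j+1}s)$ times, and only for $j\le l-1$. So all replacements increase
$\log\Phi$ by at most $lT\theta/(2s)\le T/(4r)$. After $T$ counterexamples, we
would have
\[
\log\Phi\le I\log(4n)-\frac{T}{4r}<0 .
\]
But if an element $a$ satisfies all these counterexamples, then $z(a)$ has
weight $1$ and $\Phi\ge1$. So, for each element, a hypothesis is confirmed
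within $T$ steps.

As nonterminal nodes of the graph, we take the reachable pairs consisting of
the number $t<T$ of steps made and the stored equations. We add a terminal node
for each tuple from $\Delta_U(z)$. An edge that confirms a hypothesis enters
the corresponding terminal node. The edges for counterexamples at the last step
enter an arbitrary terminal node. This graph solves $z$ and has depth at most
$T$. After $t$ steps, at most $s(l+1)$ equations are stored, and their number
and multiplicities are determined by $t$. So the graph has at most
$N+T(2n)^{s(l+1)}$ nodes. It remains to note that $s(l+1)=O((\log\log n)^4)$.
\end{proof}

\section{Conclusions \label{S7}}

We studied how far the logarithmic upper bound of \cite{M1} for systems from
$\mathcal{D}\cap\mathcal{I}$ can be strengthened by restricting the number of
nodes. For decision trees, even with merged answers, polynomial size can force
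depth $n^{\Omega(1)}$. Theorems \ref{T2} and \ref{T4} give the worst-case
trade-off, up to a constant factor in the exponent, for $m\le n^{1/9}$
attribute queries and depth at most $n^{1/8}$. For decision graphs with
attributes and proper hypotheses, polynomial size and logarithmic depth can be
achieved together. For graphs that use only proper hypotheses, we proved only
the bound $n^{O((\log\log n)^4)}$. We do not know whether such graphs can
always have both polynomial size and logarithmic depth.

\end{document}
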